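# Half-spaces are the Easiest Balanced Concepts on the Sphere for Symmetric Algorithms, up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a rotation-equivariant algorithm is trained on $m$ uniformly distributed points of the unit sphere in $\mathbb R^N$, labeled by an arbitrary measurable binary concept whose smaller class has measure $\Delta>0$. We show that its error exceeds $c\min\{\Delta^2,N/m\}$, except with probability $e^{-cN}$, where $c>0$ is an absolute constant. For half-spaces the order $N/m$ is attained. The bound extends to rotation-invariant input distributions and finitely many classes, and it has an analogue in relative entropy which allows for noise. The proof shows that a more accurate algorithm would produce a small approximate subgroup of a rotation group, which an entropy inequality rules out.

## 1 Introduction

Our subject is the following bound for learning arbitrary concepts under the uniform distribution $\sigma$ on the unit sphere $\mathcal S$ of $\mathbb R^N$.

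**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $m\ge1$, and let $f$ be a learning algorithm which satisfies*

$$f(V\mathbf x,\mathbf y)\circ V=f(\mathbf x,\mathbf y)\quad\text{for all orthogonal }V. \tag{1}$$

*Then for every measurable $h:\mathcal S\to\{-1,1\}$ whose smaller class has measure $\Delta>0$,*

$$\Pr_{\mathbf x\sim\sigma^m}\left\{\mathrm{err}\big(f(\mathbf x,h(\mathbf x))\big)\le c\min\left\{\Delta^2,\frac Nm\right\}\right\}\le e^{-cN}.$$

The hypothesis $f(\mathbf x,h(\mathbf x))$ may be any measurable function, and its error is the measure of the set where it differs from $h$. Randomized algorithms are included if (1) holds in distribution. Examples are inner-product kernel methods and gradient descent on fully connected networks with Gaussian initialization [17, 13]. The algorithm may even have been designed for the one concept $h$.

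For a half-space through the origin, the maximal margin algorithm satisfies (1) and has expected error at most $N/(m+1)$ [22]. Write $e_m(h)$ for the least expected error on $h$ compatible with (1). Then, with another absolute constant $c'>0$,

$$e_m(h)\ \ge\ c'\Delta^2\,e_m(\text{half-space})\qquad\text{for all }h,\ m\text{ and }N.$$

Up to a constant factor, then, no balanced concept is easier than a half-space, at any sample size.

Maurer and Pontil [16] proved a lower bound which is uniform in the target when targets and hypotheses are half-spaces and $m<N$. Their purpose was to certify the benefit of domain knowledge. Theorem 1 removes all three restrictions and retains an exponentially small exceptional probability. The price is the constant: our proof gives a very small $c$, and where the bound of [16] applies it is numerically much better.

The difficulty lies in large samples. Once the sample spans $\mathbb R^N$, no rotation fixes it and the argument of [16] is unavailable. There is also no boundary to linearize, and the rotations of $h$ may have infinite VC-dimension. A two-point argument gives only the order $1/m$, while Fano's inequality loses a logarithm because the labels are noiseless.

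We will prove Theorem 1 for any rotation-invariant input distribution, such as the standard Gaussian, and any finite number of classes (Theorem 2). Then $\Delta$ is the error of the best classifier depending only on $\|x\|$. The same method bounds the expected relative entropy of equivariant density estimates, and hence the squared error in regression with Gaussian noise (Theorem 3).

Section 2 fixes notation and Section 3 contains the proofs. Earlier work is discussed in Section 4, and the consequences for domain knowledge in Section 5.

## 2 Notation

Throughout, $\mu$ is an orthogonally invariant probability measure on $\mathbb R^N\setminus\{0\}$. A concept is a Borel function $h$ from $\mathbb R^N$ to a finite set $\mathcal Y$. For a hypothesis $g$ we set $\mathrm{err}(g)=\mu\{g\ne h\}$, and $\Delta$ denotes the least error of a function of $\|x\|$. For a rotation $V\in SO(N)$ let

$$d(V)=\mu\{x:h(Vx)\neq h(x)\}.$$

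Rotations and concepts act on samples $\mathbf x=(x_1,\dots,x_m)$ coordinatewise.

An algorithm maps a labeled sample $(\mathbf x,\mathbf y)$, and possibly a random seed, to a hypothesis $f(\mathbf x,\mathbf y)$, and its predictions are jointly measurable in all arguments. It is *symmetric* if the two sides of (1) have the same distribution for every labeled sample. We abbreviate $f[\mathbf x]=f(\mathbf x,h(\mathbf x))$.

For a tuple $\mathbf z$ of points, $G(\mathbf z)$ is the group of rotations which fix each of them, and $\lambda_{\mathbf z}$ is its Haar probability measure. If $\mathbf z$ consists of $s<N$ linearly independent points, then $G(\mathbf z)$ is a copy of $SO(N-s)$.

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. For a probability measure $\nu$ on a compact group, $D(\nu)$ is its relative entropy with respect to Haar measure, and measures are identified with their densities. If $V_1,V_2$ are independent with law $\nu$, we denote the law of $V_2V_1^{-1}$ by $\nu*\check\nu$. When $D(\nu)<\infty$, the *growth* of $\nu$ is

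$$\rho(\nu)=D(\nu)-D(\nu*\check\nu).$$

This is the entropic Ruzsa distance from $\nu$ to itself [21]. It is nonnegative, because convolution does not increase $D$.

## 3 Proofs

The argument runs as follows. Suppose that $f$ reaches error $\epsilon$ with $m\epsilon\ll N$. We train it on each of two samples and test it on the other, which produces about $m\epsilon$ mistakes. The rotations fixing the misclassified points still form a group $SO(n)$ with $n$ close to $N$. Within this group the version space has growth $O(m\epsilon)$ (Proposition 1). A subset of $SO(n)$ with so little growth must be large (Lemma 3). But its members hardly move $h$, and such rotations are rare (Lemma 4).

Let $f$ be deterministic and symmetric, and suppose that

$$\Omega=\{\mathbf x:\mathrm{err}(f[\mathbf x])\le\epsilon\}$$

has measure $q=\mu^m(\Omega)>0$. Draw $A$ and $B$ independently from $\mu^m$ conditioned on $\Omega$, and write $X=(A,B)=(x_1,\dots,x_{2m})$. Let $S_1$ index the points of $A$ misclassified by $f[B]$, let $S_2$ index the points of $B$ misclassified by $f[A]$, and put $S=S_1\cup S_2$. Our version space is

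$$\mathcal V(X)=\{V\in G(X_S):\ h(VX)=h(X),\ VX\in\Omega^2\}.$$

Set $Z=\lambda_{X_S}(\mathcal V(X))$, and let $\nu_X$ be $\lambda_{X_S}$ conditioned on $\mathcal V(X)$. Thus $D(\nu_X)=\ln(1/Z)$ in the group $G(X_S)$.

**Proposition 1.** *Almost surely $Z>0$, and $d(V)\le2\epsilon$ for all $V\in\mathcal V(X)$. With $K=m\epsilon+\ln(1/q)$ we have*

$$\mathbb E|S|\le5K\qquad\text{and}\qquad\mathbb E\,\rho(\nu_X)\le5K.$$

*Proof.* If $V$ preserves the labels of $A$, then $f[VA]\circ V=f[A]$. If in addition $A$ and $VA$ lie in $\Omega$, then $f[A]$ is within $\epsilon$ of both $h$ and $h\circ V$, so $d(V)\le2\epsilon$. The same equivariance shows that $S(VX)=S(X)$ whenever $V$ preserves all labels. Hence for $V\in\mathcal V(X)$ the samples $VX$ and $X$ have the same value of

$$T=(S,X_S),$$

and $\mathcal V(VX)=\mathcal V(X)V^{-1}$.

Given $B\in\Omega$, the number of mistakes on an unconditioned sample is binomial with success probability at most $\epsilon$. So for $t\ge1$

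$$\int 1_\Omega(B)\,t^{|S_1|}\,d\mu^{2m}\le q\,e^{(t-1)m\epsilon}. \tag{2}$$

By the Cauchy–Schwarz inequality and symmetry,

$$\mathbb E\,2^{|S|}\le\mathbb E\,4^{|S_1|}\le e^{3K}. \tag{3}$$

Jensen's inequality gives $\mathbb E|S|\le5K$. We bound the growth in four steps.

*Step 1: averaging over stabilizers.* For an index set $J$ and a set $\mathcal X$ of double samples, let

$$[\mathcal X]_J(X)=\lambda_{X_J}\{V:VX\in\mathcal X\}.$$

Call a function $\Phi\ge0$ $J$-invariant if $\Phi(VX)=\Phi(X)$ for all $V\in G(X_J)$. The function $[\mathcal X]_J$ is an example. For fixed $X_J$, the law of the remaining points is invariant under $G(X_J)$, so every $J$-invariant $\Phi$ satisfies

$$\int_{\mathcal X}\Phi\,d\mu^{2m}=\int[\mathcal X]_J\,\Phi\,d\mu^{2m}. \tag{4}$$

Partition $\Omega^2$ into the finitely many sets

$$\mathcal X_{J,\mathbf y}=\{X\in\Omega^2:S(X)=J,\ h(X)=\mathbf y\}.$$

On $\mathcal X_{J,\mathbf y}$ we have $\mathcal V(X)=\{V\in G(X_J):VX\in\mathcal X_{J,\mathbf y}\}$, and so $Z=[\mathcal X_{J,\mathbf y}]_J$. By (4), $Z>0$ almost everywhere on this set, and the integral of $1/Z$ over it is at most one. In particular $\mathbb E\,D(\nu_X)<\infty$.

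*Step 2: either half nearly determines the version space.* Let $Z_B$ be the Haar measure of

$$\mathcal V_B=\{V\in G(X_S):h(VB)=h(B),\ VB\in\Omega\}\supseteq\mathcal V(X).$$

Write $\mathbf y=(\mathbf y_1,\mathbf y_2)$ and $J=J_1\cup J_2$ according to the two halves, and let $\mathcal B_{\mathbf y}=\{X:B\in\Omega,\ h(B)=\mathbf y_2\}$. Two applications of (4) give

$$q^2\,\mathbb E\frac{Z_B}{Z}=\sum_{J,\mathbf y}\int_{\mathcal X_{J,\mathbf y}}\frac{[\mathcal B_{\mathbf y}]_J}{[\mathcal X_{J,\mathbf y}]_J}\,d\mu^{2m}=\sum_{J,\mathbf y}\mu^{2m}\big(\mathcal B_{\mathbf y}\cap\{[\mathcal X_{J,\mathbf y}]_J>0\}\big).$$

Fix $X$ with $B\in\Omega$. We count the pairs $(J,\mathbf y)$ for which $X$ lies in the last set. For such a pair $\mathbf y_2=h(B)$, and some $V\in G(X_J)$ has $VX\in\mathcal X_{J,\mathbf y}$. Since $V$ preserves the labels of $B$, we have $f[VB](Vx_j)=f[B](x_j)$ for every $j$.

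If $j\in J_1$, then $Vx_j=x_j$ and therefore $y_j=h(x_j)\ne f[B](x_j)$. Thus $J_1\subseteq S_1(X)$. For the other indices $j\le m$ we have $y_j=f[B](x_j)$. So $J_1$ determines $\mathbf y_1$. It then also determines $J_2$, which by (1) is the set of $j>m$ with $f(A,\mathbf y_1)(x_j)\ne y_j$. There are consequently at most $2^{|S_1(X)|}$ pairs. From (2) and Jensen's inequality we obtain

$$\mathbb E\ln(Z_B/Z)\le K.$$

Now draw $V$ from $\nu_X$. The uniform distribution on $\mathcal V_B$ depends only on $(B,T)$, and the relative entropy of $\nu_X$ with respect to it is $\ln(Z_B/Z)$. This proves the first of the bounds

$$I(V;A\mid B,T)\le K,\qquad I(V;B\mid A,T)\le K, \tag{5}$$

and the second follows by exchanging the halves.

*Step 3: the halves remain nearly independent.* Given $T=(J,\mathbf z)$, the points outside $J$ have the product distribution conditioned on the set

$$\mathcal P=\{X\in\Omega^2:X_J=\mathbf z,\ S(X)=J\}.$$

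Define $\mathcal R\supseteq\mathcal P$ by requiring only $S(X)\supseteq J$. Since $\mathbf z$ is fixed, the condition $S_1\supseteq J_1$ concerns $B$ alone, and $S_2\supseteq J_2$ concerns $A$ alone. So $\mathcal R$ is a product set.

Let $|\mathcal P|$ and $|\mathcal R|$ denote measures in the coordinates outside $J$. Mutual information is at most the relative entropy with respect to any product measure, and $T$ has density $|\mathcal P|/q^2$. Therefore

$$I(A;B\mid T)\le\mathbb E\ln\frac{|\mathcal R|}{|\mathcal P|}\le\ln\left(q^{-2}\sum_J\int|\mathcal R|\,d\mu^{|J|}(\mathbf z)\right)=\ln\mathbb E\,2^{|S|}\le3K.$$

Together with (5) and the chain rule this yields

$$I(V;X\mid T)\le I(V;A\mid B,T)+I(V;B\mid A,T)+I(A;B\mid T)\le5K.$$

*Step 4: information bounds growth.* Given $X$, draw $V_1,V_2$ independently from $\nu_X$. On the event $X\in\mathcal X_{J,\mathbf y}$, the pair $(X,V_1)$ has density

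$$q^{-2}\,1_{\mathcal X_{J,\mathbf y}}(X)\,1_{\mathcal X_{J,\mathbf y}}(V_1X)\,/\,[\mathcal X_{J,\mathbf y}]_J(X)$$

with respect to $\mu^{2m}(dX)\lambda_{X_J}(dV_1)$. Both the density and this measure are invariant under $(X,V_1)\mapsto(V_1X,V_1^{-1})$. So $V_1X$ has the law of $X$, and it has the same value of $T$.

Given $(X,V_1)$, the rotation $V_2V_1^{-1}$ has law $\nu_{V_1X}$. It follows that $V_2V_1^{-1}$ and $V$ have the same conditional law $\pi_T$ given $T$. Hence $\pi_T=\mathbb E[\nu_X*\check\nu_X\mid T]$, and the convexity of $D$ gives

$$\mathbb E\,\rho(\nu_X)\le\mathbb E\,D(\nu_X)-\mathbb E\,D(\pi_T)=I(V;X\mid T). \tag{6}$$

The right side is at most $5K$. □

To bound growth from below we need some standard facts about $SO(n)$. We give its Lie algebra the inner product $\frac12\mathrm{tr}(\xi^\top\eta)$, and write $P_t$ for the semigroup generated by the Laplacian. Let $r=\lfloor n/2\rfloor$. The irreducible representations are indexed by their highest weights $w\in\mathbb Z^r$, with $w_1\ge\dots\ge w_{r-1}\ge|w_r|$ and with $w_r\ge0$ if $n$ is odd. Put $|w|=\sum_i|w_i|$, and let $\varphi_w$ be the corresponding Peter–Weyl component of a function $\varphi$.

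Parts (i) and (ii) below are classical (see [10, 9]). Part (iii) is the Bakry–Émery theorem [3] for Ricci curvature $(n-2)/2$.

**Lemma 1.** *Let $n\ge5$.*

*(i) $P_t\varphi_w=e^{-t\kappa_w}\varphi_w$ with $\kappa_w=\sum_iw_i(w_i+n-2i)$, and*

$$\|\varphi*\psi\|_2^2\le\sum_w\frac{\|\varphi_w\|_2^2\,\|\psi_w\|_2^2}{\dim w}.$$

*(ii) If $w'$ is dominant and $w-w'$ is a nonnegative integer combination of simple roots, then every permutation of $w'$ is a weight of the representation $w$.*

*(iii) $\|P_t\varphi\|_2\le\|\varphi\|_{1+\theta}$ for $\theta=e^{-(n-2)t}$.*

As in Ellis, Kindler, Lifshitz and Minzer [9], hypercontractivity and dimension bounds combine to show that convolution flattens densities which are not too concentrated. Let $\beta=e^{-80}/3$.

**Lemma 2.** *For all sufficiently large $n$, if $\varphi,\psi$ are probability densities on $SO(n)$ bounded by $M\le e^{\beta n/2}$, then $D(\varphi*\psi)\le\frac1{25}\ln M+1$.*

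*Proof.* We first show that

$$\dim w\ge\binom rj\qquad\text{if }0\le j\le\min\{|w|,r-2\}\text{ and }j\equiv|w|\pmod 2.$$

Changing the sign of $w_r$ does not affect the dimension, so assume $w_r\ge0$. Let $w'$ consist of $j$ ones followed by zeros. The coefficients of $w-w'$ in the simple roots are the partial sums $s_i=w_1+\dots+w_i-\min\{i,j\}\ge0$, except that for even $n$ the last two are $s_r/2-w_r$ and $s_r/2$. These are integers because $s_r=|w|-j$ is even. They are nonnegative because either $w_r=0$ or $|w|-2w_r\ge r-2$. Lemma 1 (ii) gives the claim.

Since $r\ge n/3$, we have $\binom rj\ge e^{80j}$ for $j\le\beta n$. Put $t=5/(n-2)$. If $|w|\le\beta n$, then $\kappa_w\le2n|w|$, and so $\dim w\ge e^{80|w|}\ge e^{4t\kappa_w}$. If $|w|>\beta n$, we choose $j\in[\beta n-2,\beta n]$ and get $\dim w\ge e^{\beta n}\ge M^2$. Lemma 1 (i) and (iii) now give

$$\|\varphi*\psi\|_2^2\le\|P_t\varphi\|_2^2\,\|P_t\psi\|_2^2+M^{-2}\|\varphi\|_2^2\|\psi\|_2^2\le M^{4\theta}+1,$$

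where $\theta=e^{-5}<1/100$ and we used $\|\varphi\|_{1+\theta}\le M^\theta$. Finally $D(\chi)\le\ln\|\chi\|_2^2$ for every density $\chi$. □

The heat flow argument of Stam and Blachman [20, 5] carries this over to arbitrarily concentrated measures. Let $\alpha=\beta/10$.

**Lemma 3.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, every probability measure $\nu$ on $SO(n)$ with $\alpha n\le D(\nu)<\infty$ has $\rho(\nu)\ge\alpha n/4$.*

*Proof.* Put $L=\alpha n$, which we may assume to be at least $30$. Consider first a density $\varphi$ with $D(\varphi)=L$. Since $\int\varphi\ln_+\varphi\le L+1$, the set $\{\ln\varphi>4L+4\}$ has $\varphi$-probability $\gamma\le1/4$. Conditioning on its complement and on the set itself, write $\varphi=(1-\gamma)\varphi_0+\gamma\varphi_1$. Then $\varphi_0\le e^{5L}=e^{\beta n/2}$ and

$$(1-\gamma)D(\varphi_0)+\gamma D(\varphi_1)\le L+\ln2.$$

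Expand $\varphi*\check\varphi$ into four terms. Convexity and Lemma 2 give

$$D(\varphi*\check\varphi)\le\frac L5+1+2\gamma(1-\gamma)D(\varphi_0)+\gamma^2D(\varphi_1)\le\frac L5+1+\frac{L+1}2\le\frac{3L}4.$$

So $\rho(\varphi)\ge L/4$.

We next show that growth does not increase along the heat flow. For a smooth positive density $\varphi$, define the score $\ell_\varphi(V)$ in the Lie algebra by

$$\langle\ell_\varphi(V),\xi\rangle=\tfrac d{dt}\ln\varphi(e^{t\xi}V)\big|_{t=0}.$$

Under $\varphi$ it has mean zero, and its mean square is the Fisher information $\mathcal J(\varphi)$. Let $V\sim\varphi$ and $W\sim\psi$ be independent. Differentiating either factor in the convolution integral shows that

$$\ell_{\varphi*\psi}(VW)=\mathbb E[\ell_\varphi(V)\mid VW]=\mathbb E[V\ell_\psi(W)V^{-1}\mid VW].$$

Conjugation is an isometry, and $V\ell_\psi(W)V^{-1}$ has mean zero given $V$. Averaging the two expressions therefore gives

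$$\mathcal J(\varphi*\psi)\le\tfrac14\big(\mathcal J(\varphi)+\mathcal J(\psi)\big).$$

Let $\nu_t=P_t\nu$. The heat kernel is central and invariant under inversion, so $\nu_t*\check\nu_t=P_{2t}(\nu*\check\nu)$. Moreover $\mathcal J(\check\nu_t)=\mathcal J(\nu_t)$, because inversion is an isometry. By de Bruijn's identity $\frac d{dt}D(P_t\varphi)=-\mathcal J(P_t\varphi)$, we have for $t>0$

$$\tfrac d{dt}\rho(\nu_t)=-\mathcal J(\nu_t)+2\mathcal J(\nu_t*\check\nu_t)\le0.$$

Both terms of $\rho(\nu_t)$ are continuous at $t=0$, since $D$ is lower semicontinuous and is not increased by $P_t$. As $D(\nu_t)\to0$ for $t\to\infty$, there is a $t\ge0$ with $D(\nu_t)=L$. For this $t$ we get $\rho(\nu)\ge\rho(\nu_t)\ge L/4$. □

The last lemma says that a random rotation which fixes some random points is very unlikely to almost preserve a given function. In [16] the decisive quantity is the distance from the normal vector of the half-space to the span of the sample. Here the Riesz transform supplies a substitute for the normal vector.

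Let $\tau$ be a $\sigma$-finite measure on a standard Borel label space, on which rotations act trivially. A bar denotes the average of a function over $SO(N)$.

**Lemma 4.** *Let $N\ge8$, $0\le s\le N/4$ and $k=\lfloor N/8\rfloor$. Let $H\in L^2(\mu\otimes\tau)$ with $v=\|H-\bar H\|^2>0$. Then*

$$\mathbb E_{\mathbf z\sim\mu^s}\,\mathbb E_{V\sim\lambda_{\mathbf z}}\|H\circ V-H\|^{-2k}\le(16/v)^k.$$

*Proof.* Let $\omega$ be a uniform unit vector in a space of dimension $n\le N$, and let $F$ be a subspace of codimension $l\ge N/2$. The negative moments of the beta distribution give

$$\mathbb E\,\mathrm{dist}(\omega,F)^{-2k}=\prod_{i=1}^k\frac{n-2i}{l-2i}\le4^k. \tag{7}$$

Let $\mathcal L$ be the Laplacian of $\mathcal S$. By Green's formula, $\nabla(-\mathcal L)^{-1/2}$ is a linear isometry from the mean zero functions in $L^2(\sigma)$ into the square integrable tangent vector fields. It commutes with rotations. Apply it to $H-\bar H$ at every radius and every label. The result is a Borel field $u(x,y)\perp x$ with $\int\|u\|^2=v$ such that, for every rotation $V$,

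$$\|H\circ V-H\|^2=\int\|u(Vx,y)-Vu(x,y)\|^2\,d\mu(x)\,d\tau(y).$$

By Jensen's inequality for the probability density $\|u\|^2/v$, it suffices to show that $\mathbb E\,\zeta^{-2k}\le16^k$ for each fixed $(x,y)$ with $u(x,y)\ne0$, where

$$\zeta=\|u(Vx,y)-Vu(x,y)\|\,/\,\|u(x,y)\|.$$

Let $e=u(x,y)/\|u(x,y)\|$, and let $F$ be the span of $x$ and $\mathbf z$. We may replace $V$ by $VW$ with $W\sim\lambda_{(x,\mathbf z)}$, which changes neither the law of $V$ nor the point $Vx$. Condition on $\mathbf z$ and $V$. Then $\zeta=\|b-We\|$ for a fixed vector $b$.

The component of $We$ in $F^\perp$ is $\mathrm{dist}(e,F)\,\omega$, with $\omega$ a uniform unit vector of $F^\perp$. Projecting onto $F^\perp$ gives

$$\zeta\ge\mathrm{dist}(e,F)\,\mathrm{dist}(\omega,F'),$$

where $F'\subset F^\perp$ is a line containing the projection of $b$. Its codimension in $F^\perp$ is $N-s-2\ge N/2$, so (7) applies to the second factor.

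Since $e\perp x$, the first factor is the distance from $e$ to a uniformly random $s$-dimensional subspace of $x^\perp$. So (7) applies to it as well. □

We can now prove the general form of Theorem 1.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $N\ge2$, all $m\ge1$ and every orthogonally invariant probability measure $\mu$ on $\mathbb R^N\setminus\{0\}$. For every concept $h$ with finitely many classes and $\Delta>0$, and every symmetric, possibly randomized algorithm $f$,*

$$\Pr\left\{\mathrm{err}(f[\mathbf x])\le c\min\left\{\Delta^2,\frac Nm\right\}\right\}\le e^{-cN}.$$

*The probability is over $\mathbf x\sim\mu^m$ and the seed of $f$.*

*Proof.* Let $\epsilon=c\min\{\Delta^2,N/m\}$. An algorithm may ignore examples, so we can increase $m$ to $\lceil cN/\epsilon\rceil$. Then $m\ge N$ and $m\epsilon\le2cN$.

We can also take $f$ to be deterministic. Let $U$ be the orthogonal matrix obtained from $x_1,\dots,x_N$ by the Gram–Schmidt process. The hypothesis $f(U^{-1}\mathbf x,\mathbf y)\circ U^{-1}$ has the same law as $f(\mathbf x,\mathbf y)$, and for each fixed seed it satisfies (1) exactly. On the invariant null set where $U$ is undefined we output a constant. Fix a seed whose success probability $q$ is at least the average. We have to show that $q\le e^{-cN}$.

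Let $N_0=\max\{2n_0,72\}$, and suppose first that $N\ge N_0$ and $q>e^{-cN}$. Then $K\le3cN$ in Proposition 1. By Markov's inequality, with probability at least $1/2$,

$$|S|\le60cN\qquad\text{and}\qquad\rho(\nu_X)\le60cN.$$

Take $c$ so small that $60c\le\min\{1/36,\alpha/8\}$. On this event $G(X_S)$ is almost surely a copy of $SO(n)$ with $n\ge3N/4$, and $\rho(\nu_X)<\alpha n/4$. Lemma 3 forces $\ln(1/Z)<\alpha n\le N$. Hence there is an index set $J$ with

$$|J|\le60cN\qquad\text{and}\qquad\lambda_{X_J}\{V:d(V)\le2\epsilon\}\ge e^{-N}. \tag{8}$$

Apply Lemma 4 to $H(x,y)=1\{h(x)=y\}$, with $\tau$ the counting measure. Then $\|H\circ V-H\|^2=2d(V)$. If $p_y$ is the conditional probability of class $y$ given $\|x\|$, then

$$v=\mathbb E\Big(1-\sum_yp_y^2\Big)\ge\mathbb E\big(1-\max_yp_y\big)=\Delta\ge\sqrt\epsilon.$$

For a fixed $J$ with $|J|\le60cN$, the mean of $\lambda_{X_J}\{d\le2\epsilon\}$ under $\mu^{2m}$ is therefore at most $(64\epsilon/\Delta)^k\le(64\sqrt\epsilon)^{N/9}$, provided that $64\sqrt c\le1$. The number of such sets $J$ is at most

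$$\left(\frac{2em}{60cN}\right)^{60cN}\le\epsilon^{-N/36}.$$

The law of $X$ has density at most $q^{-2}\le e^N$. Markov's inequality and a union bound for (8) give

$$\frac12\le e^{2N}\epsilon^{-N/36}(64\sqrt\epsilon)^{N/9}\le\big(2e^2c^{1/36}\big)^N.$$

This is false if $c$ is small enough.

Now let $2\le N<N_0$, and assume $c\le1/(12N_0)$. The function $d$ is continuous on the connected group $SO(N)$, vanishes at the identity, and has mean $v\ge\Delta\ge3\epsilon$. So some $V$ has $d(V)=3\epsilon$. With probability at least $1-3m\epsilon\ge1/2$ this $V$ preserves all labels of $\mathbf x$, and then $\mathbf x$ and $V\mathbf x$ cannot both lie in $\Omega$. Thus $q\le3/4\le e^{-cN}$. □

The hypothesis $\epsilon\le\Delta^2$ served only to bound $\epsilon/\Delta$ by a positive power of $\epsilon$. So $\Delta^2$ may be replaced by $\Delta^{1+\eta}$ for any $\eta>0$, with $c$ depending on $\eta$.

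For logarithmic loss no points need to be fixed, and the labels may be noisy or real-valued. The algorithm now receives $m$ independent examples from a density $p$ with respect to $\mu\otimes\tau$, and returns a probability density $\hat p$. Symmetry is again defined by (1). The input marginal of $p$ need not be invariant, but the loss also counts errors in this marginal.

**Theorem 3.** *Let $N\ge2$ and $m\ge1$. Suppose that $\mathrm{KL}(p\,\|\,\bar p)<\infty$, and put $H=\sqrt p$ and $v=\|H-\bar H\|^2$. Every symmetric algorithm satisfies*

$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\ge c\min\{v,N/m\},$$

*where $c>0$ is an absolute constant.*

*Proof.* Assume $v>0$ and, to begin with, $N\ge N_0$. Let $X=(X_1,\dots,X_{m+1})$ be drawn from $p$, and let $X^i$ be $X$ without its $i$-th entry. For a sample of any length define, on $SO(N)$,

$$Z(X)=\int\prod_ip(VX_i)\,dV,\qquad\nu_X(dV)=Z(X)^{-1}\prod_ip(VX_i)\,dV.$$

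A symmetric algorithm has the same risk on all rotations of $p$. Its risk is therefore at least the Bayes risk under the Haar prior, which is

$$\delta=\mathbb E\ln\frac{p(X_i)Z(X^i)}{Z(X)}.$$

Draw $V$ from $\nu_X$. The joint density of $(X,V)$ is invariant under $(X,V)\mapsto(VX,V^{-1})$, so $VX$ has the law of $X$. Since $Z$ is rotation invariant, it follows that

$$\mathbb E\,\mathrm{KL}(\nu_X\,\|\,\nu_{X^i})=\delta,\qquad\mathbb E\,D(\nu_X)\le(m+1)\mathrm{KL}(p\,\|\,\bar p)<\infty.$$

The derivation of (6) applies with $T$ constant. By the independence of the $X_i$,

$$\mathbb E\,\rho(\nu_X)\le I(V;X)\le\sum_iI(V;X_i\mid X^i)\le(m+1)\delta.$$

The Bayes estimate $\hat p_X=\int p\circ V\,d\nu_X(V)$ is symmetric and has risk at most $\delta$. Symmetry gives $\|H\circ V-\sqrt{\hat p_X}\|=\|H-\sqrt{\hat p_{VX}}\|$. Since the squared Hellinger distance is at most the relative entropy, $\mathbb E\|H\circ V-H\|^2\le4\delta$.

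We are done unless $(m+1)\delta\le\alpha N/16$. In that case Markov's inequality and Lemma 3 give a sample $X$ with

$$D(\nu_X)\le N\qquad\text{and}\qquad\int\|H\circ V-H\|^2\,d\nu_X\le16\delta.$$

By Jensen's inequality, the variational formula for $D$, and Lemma 4 with $s=0$,

$$-k\ln(16\delta)\le\int\ln\|H\circ V-H\|^{-2k}\,d\nu_X\le N+k\ln(16/v).$$

Hence $\delta\ge e^{-9}v/256$.

If $N<N_0$, connectedness gives a $V$ with $\|H\circ V-H\|^2=\min\{v,1/(4m)\}$. Samples of size $m$ from $p$ and $p\circ V$ then have total variation distance at most $1/2$. Le Cam's two-point argument bounds their common risk below by $\min\{v,1/(4m)\}/16$. □

## 4 Previous lower bounds

The order $N/m$ is familiar from minimax theory. Ehrenfeucht, Haussler, Kearns and Valiant [8] obtained it for classes of VC-dimension $N$, using an unfavorable distribution. Long [14] obtained it for half-spaces under $\sigma$. In both results the hard target depends on the algorithm. Long combines the packing argument of Benedek and Itai [4] with a bound on the number of labelings of a sample. The rotations of an arbitrary concept admit no such bound beyond $2^m$. Packing alone gives a sample size of order $N\ln(1/\epsilon)$ for error $\epsilon$, even for half-spaces.

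Symmetry was used to prove lower bounds by Ng [17], and by Warmuth and Vishwanathan [24]. The closest predecessor of Theorem 1 is the theorem of Maurer and Pontil [16]. It gives an error of essentially $\pi^{-1}\sqrt{1-m/N}$ for every half-space when $m<N$.

Li, Zhang and Arora [13] found a quadratic concept which requires $\Omega(N^2)$ Gaussian examples at constant accuracy. They obtain the order $N^2/\epsilon$ by taking the worst case over distributions or over a family of targets. For their examples these bounds are larger than ours, as is possible because ours must also hold for half-spaces. Recent work treats sparse linear and logistic targets with noise [23, 11]. Abbe and Boix-Adserà [1] allow arbitrary targets, but study weak learning by noisy gradient descent. We know of no earlier bound of order $N/m$ which holds for each concept. In logarithmic loss, rates of the form dimension over sample size are classical asymptotic results for regular models [2, 7]. Theorem 3 needs neither smoothness nor a limit in $m$.

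Several of our tools have precedents. Measure doubling in compact groups was studied by Jing, Tran and Zhang [12] and by Machado [15], who obtain sharp constants for sufficiently small sets in a fixed group. We need an entropic statement whose range is controlled uniformly in $n$, and Lemma 3 obtains it by joining the method of [9] to that of [20, 5]. Fisher information inequalities on Lie groups appear in [6]. The bound on mutual information by leave-one-out terms in Theorem 3 is a device from stability theory [19]. The count of subsets in Proposition 1, which avoids a logarithm, resembles the one used by Park and Pham [18].

## 5 Evaluation of domain knowledge

The question behind [16] is whether the expense of acquiring domain knowledge can be justified by a guaranteed saving. This requires a lower bound, valid for the target at hand, for the learner who does without that knowledge. Theorem 2 provides one without any model of the target.

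Suppose that a learner knows $h$ completely, except for its orientation. Given any algorithm $f$, symmetric or not, draw $W$ uniformly from the orthogonal group and output $f(W\mathbf x,\mathbf y)\circ W$. This algorithm is symmetric, and its error on $h$ is distributed like the error of $f$ on $h\circ W^{-1}$. So Theorem 2 holds for all algorithms if the probability includes a random orientation of the target.

If the learner also receives a message with at most $e^b$ possible values, a union bound replaces $e^{-cN}$ by $e^{b-cN}$. Side information which reliably overcomes the bound must therefore be $\Omega(N)$ bits long.

Now let the domain knowledge be a finite class $M$ which contains $h$, and let $f'$ return a member of $M$ consistent with the sample. Combine the usual bound for $f'$ with Theorem 2. For every $h\in M$ with $\Delta>0$, every symmetric $f$ and every $m\ge N/\Delta^2$, with probability at least $1-\delta-e^{-cN}$,

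$$\mathrm{err}(f[\mathbf x])-\mathrm{err}(f'[\mathbf x])\ge\frac{cN-\ln|M|-\ln(1/\delta)}{m}.$$

The guarantee in [16] ends at $m=N$, which leaves open whether a larger sample makes the knowledge superfluous. If $\ln|M|\ll N$, it does not. At fixed confidence, the ratio of the two errors stays of order at least $N/(1+\ln|M|)$, however large the sample becomes.

Theorem 2 also bounds the cost of acquiring such knowledge from other tasks. Given $R$ balanced concepts on $\mathcal S$, place the $t$-th on the sphere of radius $t$ and give the spheres equal weight. A multi-task algorithm which is symmetric under a common rotation of all tasks then becomes a symmetric algorithm for a single concept with $\Delta=1/2$. With tasks sampled uniformly, it needs $\Omega(N/\epsilon)$ examples in total to reach a sufficiently small average error $\epsilon$, however closely the tasks are related. Symmetric algorithms which treat the tasks separately need this many for every task. Multi-task learning may share this cost among the tasks, but it has to pay it at least once.

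## References

1. E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
2. S. Amari. A universal theorem on learning curves. *Neural Networks*, 6: 161–166, 1993.
3. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
4. G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86: 377–389, 1991.
5. N. Blachman. The convolution inequality for entropy powers. *IEEE Transactions on Information Theory*, 11: 267–271, 1965.
6. G. Chirikjian. Information-theoretic inequalities on unimodular Lie groups. *Journal of Geometric Mechanics*, 2: 119–158, 2010.
7. B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36: 453–471, 1990.
8. A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.
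9. D. Ellis, G. Kindler, N. Lifshitz, D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456.
10. W. Fulton, J. Harris. *Representation Theory: A First Course*. Springer, 1991.
11. A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
12. Y. Jing, C.-M. Tran, R. Zhang. Measure doubling of small sets in SO(3,ℝ). Preprint, 2023.
13. Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
14. P. Long. On the sample complexity of PAC learning halfspaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6: 1556–1559, 1995.
15. S. Machado. Minimal doubling for small subsets in compact Lie groups. Preprint, 2024.
16. A. Maurer, M. Pontil. A uniform lower error bound for half-space learning. *ALT*, 2008.
17. A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.
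18. J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37: 235–243, 2024.
19. M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. *IEEE Information Theory Workshop*, 2016.
20. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2: 101–112, 1959.
21. T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combinatorics, Probability and Computing*, 19: 603–639, 2010.
22. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
23. M. Warmuth, W. Kotłowski, M. Jones, E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.
24. M. Warmuth, S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.
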